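# Power of the graph spanning ratio test: a first-moment approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph spanning ratio test of Sun, Papagiannouli and Spokoiny detects a change of mean in high-dimensional Gaussian data. The existing proof of its power guarantee estimates two non-central chi-squared quantiles with Birgé's deviation inequalities. We give a self-contained proof that uses one rotation, one Gaussian integral, the inequality $\log x\le x-1$, and one application of Markov's inequality. It yields the threshold derived by those authors, for all values of the parameters, and allows their constant $5$ to be lowered to $15/8$. Their theorem is printed with a different threshold from the one they derive. We show that the printed form is false in general, and we prove it in a range of error probabilities that is optimal up to a constant factor for long windows.

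## 1 Introduction

Change-point detection asks whether a stream of observations, such as daily returns or sensor readings, has stopped following its initial distribution. When the dimension exceeds the length of the scanning window, a full covariance matrix cannot be estimated reliably. Graph-based tests (Friedman and Rafsky, 1979; Chen and Zhang, 2015) therefore work with the distances between observations. Sun, Papagiannouli and Spokoiny (2022), cited below as SPS, sum the squared distances over a complete graph and form a graph spanning ratio (GSR). Their main result, Theorem 3.7, gives a separation beyond which the GSR test has power at least $1-\beta$.

Statistically, the task is to bound $\mathbb P(U\le\kappa V)$ for independent non-central chi-squared variables $U$ and $V$. SPS follow the scheme of Baraud, Huet and Laurent (2003) for multiple Fisher tests. They assign error $\beta/2$ to each variable, bound a lower quantile of $U$ and an upper quantile of $V$ by the two inequalities of Birgé (2001), and then extract the non-centrality parameters from the resulting square roots. The same computation appears in Papagiannouli, Sun and Spokoiny (2025). One could instead apply to $U-\kappa V$ the inequality of Bechar (2009), which extends that of Laurent and Massart (2000) to indefinite quadratic forms. This avoids splitting $\beta$. However, that inequality rests on second-order estimates of a centred Laplace transform and on an inversion lemma, and the square roots remain.

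The contribution of this paper is to show that these steps are unnecessary. If a non-central chi-squared variable $X$ is left uncentred, then
$$\log \mathbb E e^{sX}\le \frac{s}{1-2s}\,\mathbb EX\qquad\text{for all } s<\tfrac12 .$$
This bound takes one line to prove, holds for both signs of $s$, and involves only the mean of $X$. The exponential Markov inequality at one explicit value of $s$ then gives a condition for power that is already linear in the expected spanning distances.

The tools are classical. The exponential method is that of Chernoff (1952), and the rotation is the Helmert-type transformation of the analysis of variance. Chen (2010) gives exponential bounds for the central Fisher distribution. Rossell (2018, Lemma S2) uses a convenient, non-optimal Chernoff parameter for a single non-central chi-squared variable, and obtains an exponent of the same shape as (A.3) below.

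Section 2 describes the test. Section 3 states the results and relates them to the printed form of the theorem. The proofs are in the appendix, where Section A.1 contains the whole proof of the power theorem.

## 2 Change-point detection on a complete graph

We observe $Y_1,Y_2,\ldots\in\mathbb R^d$ under the following model.

**Assumption 1 (Constant variance).** The observations are independent, and $Y_i\sim\mathcal N(m_i,\sigma^2I_d)$ with $\sigma>0$.

The null hypothesis $H_0$ is that all $m_i$ are equal. Under the alternative the means are arbitrary. In particular, a change need not lie at the centre of the window.

### 2.1 Notation

We write $\chi^2_p(a)$ for the law of $\|Z\|^2$ when $Z\sim\mathcal N(u,I_p)$ and $\|u\|^2=a$. Its mean is $p+a$. The number $F^{-1}_{N,D}(\alpha)$ is the value that a Fisher variable with $(N,D)$ degrees of freedom exceeds with probability $\alpha$.

**Definition 2.1.** The spanning distance of the complete graph on an index set $I$ is
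$$W(I)=\sum_{i,j\in I,\ i<j}\|Y_i-Y_j\|^2 .$$

### 2.2 The ratio and the pooled test

Fix a finite set $\mathfrak N$ of window sizes $n\ge2$ and a time $t>\max\mathfrak N$. For $n\in\mathfrak N$, let $W_l$, $W_r$ and $W_{2n}$ be the spanning distances of $\{t-n,\ldots,t-1\}$, of $\{t,\ldots,t+n-1\}$ and of their union. The GSR for the mean and the residual spanning distance are
$$R_{\mu,n}=\frac{W_{2n}}{W_l+W_r},\qquad W_{rem}=W_{2n}-2(W_l+W_r).$$
(Definition 3.1 of SPS has $W_l-W_r$ in the last bracket, but their computations use the sum.)

Given levels $\alpha_{\mu,n}\in(0,1)$, put
$$N=d,\qquad D=2(n-1)d,\qquad \kappa=\frac ND\,F^{-1}_{N,D}(\alpha_{\mu,n}).$$
We suppress the dependence on $n$ of these and similar quantities. The test rejects $H_0$ when
$$\mathbb T_\mu=\max_{n\in\mathfrak N}\{R_{\mu,n}-2-2\kappa\}>0 .$$

## 3 Theoretical properties

Assumption 1 is in force throughout.

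### 3.1 Properties of the spanning distances

Normalize the spanning distances by setting
$$U=\frac{W_{rem}}{2n\sigma^2},\qquad V=\frac{W_l+W_r}{n\sigma^2},$$
so that $R_{\mu,n}=2+2U/V$. Let $a$ and $b$ be the values of $U$ and $V$ when each $Y_i$ is replaced by $m_i$. For a single jump $\delta\in\mathbb R^d$ at time $t$, these are $a=n\|\delta\|^2/(2\sigma^2)$ and $b=0$.

**Lemma 3.1.** *The variables $U$ and $V$ are independent, with $U\sim\chi^2_N(a)$ and $V\sim\chi^2_D(b)$.*

The next lemma compares two such variables through their means alone.

**Lemma 3.2.** *Let $U$ and $V$ be any independent chi-squared variables, central or not. For all $\kappa>0$ and $c>1$,*
$$\mathbb P(U\le\kappa V)\le\exp\Big(-\frac{(c-1)(\mathbb EU-c\kappa\,\mathbb EV)}{2c(1+\kappa)}\Big).$$

### 3.2 Quality of the test

#### 3.2.1 Level for multiple windows

Under $H_0$ we have $a=b=0$, so $DU/(NV)$ has the Fisher distribution by Lemma 3.1. Hence $2+2\kappa$ is the upper $\alpha_{\mu,n}$-quantile of $R_{\mu,n}$, as in SPS. The pooled test has level at most $\sum_{n\in\mathfrak N}\alpha_{\mu,n}$.

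#### 3.2.2 Power for multiple windows

For $\beta\in(0,1)$, put $L=\log(2/\beta)$ and
$$C_1=5\kappa,\qquad A=D+2\sqrt{DL}+4L,\qquad B=\tfrac54\big(N-2\sqrt{NL}-10L\big).$$

**Theorem 3.3 (Power of the test).** *We have $\mathbb P(\mathbb T_\mu>0)\ge1-\beta$ whenever some $n\in\mathfrak N$ satisfies*
$$\mathbb EW_{rem}\ \ge\ 3\kappa\,\mathbb E(W_l+W_r)+12(1+\kappa)\,n\sigma^2\log(1/\beta). \tag{3.1}$$
*In particular, this holds whenever some $n\in\mathfrak N$ satisfies*
$$a\ \ge\ C_1(b+A)-B. \tag{3.2}$$

Condition (3.2) is, with the same constants, the threshold that SPS reach at the end of the proof of their Theorem 3.7. There the non-centrality parameters $a$ and $b$ are written $\|\mu_{rem,n}\|^2$ and $\|\mu^l_{G_n}\|^2+\|\mu^r_{G_n}\|^2$.

**Remark 3.4.** Our proof uses only $C_1\ge\frac{15}8\kappa$. It therefore also covers the sharper condition $a\ge\frac52\kappa(2b+A)-B$, which SPS obtain just before their last rearrangement.

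The statement printed in SPS differs from (3.2) in two ways. First, its constant $C_2=A-B$ lies entirely inside the bracket multiplied by $C_1$, which gives
$$a\ \ge\ C_1(b+A-B). \tag{3.3}$$
Second, it describes the quantities $\|\mu\|^2$ as expected spanning distances, whereas the proof uses them as non-centrality parameters. Read literally, the printed condition is
$$\mathbb EW_{rem}\ \ge\ C_1\big(\mathbb E(W_l+W_r)+(A-B)\sigma^2\big). \tag{3.4}$$
Neither reading is valid for all $\beta$, but both follow from Theorem 3.3 in high dimension.

**Proposition 3.5 (The printed threshold).**

(i) *Suppose that some $n\in\mathfrak N$ satisfies (3.3) or (3.4), together with*
$$21\log(1/\beta)\le\frac{N+\kappa D}{1+\kappa}. \tag{3.5}$$
*Then $\mathbb P(\mathbb T_\mu>0)\ge1-\beta$. Condition (3.5) holds for every window and every level if $d\ge21\log(1/\beta)$.*

(ii) *Fix $d\ge1$ and $\alpha\in(0,1)$, let $q$ be the upper $\alpha$-quantile of $\chi^2_d(0)$, and let $0<\beta<(1-\alpha)e^{-3q}$. Take $\mathfrak N=\{n\}$ and $\alpha_{\mu,n}=\alpha$. For all large $n$, there is a single change of mean that satisfies both (3.3) and (3.4), and for which $\mathbb P(\mathbb T_\mu>0)<1-\beta$.*

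At a fixed level $\alpha$, the right side of (3.5) tends to $d+q$ as $n\to\infty$. For $\alpha\le1/2$, part (ii) applies as soon as $\log(1/\beta)>3(d+q)$. So for long windows the restriction (3.5) is necessary up to an absolute factor. Theorem 3.3 has no such restriction.

#### 3.2.3 Radius of the mean separation

Theorem 3.3 takes $c=3/2$ in Lemma 3.2. Another choice of $c$ improves the dependence on the dimension.

**Corollary 3.6.** *Suppose that the mean has a single jump $\delta$ at time $t$, and put*
$$r=\sqrt{2(1+\kappa)}\,\Big(\sqrt{\log(1/\alpha_{\mu,n})}+\sqrt{\log(1/\beta)}\Big).$$
*If $n\|\delta\|^2/(2\sigma^2)\ge2r\sqrt d+r^2$ for some $n\in\mathfrak N$, then $\mathbb P(\mathbb T_\mu>0)\ge1-\beta$.*

Fix $n$, $\alpha_{\mu,n}$ and $\beta$, and let $d\to\infty$. Then $\kappa\to1/(2n-2)$ by the law of large numbers. Condition (3.2) requires $a$ of order $d$, while the corollary requires only order $\sqrt d$. This is the minimax order for testing a $d$-dimensional Gaussian mean (Baraud, 2002).

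## Conclusion

The power guarantee for the GSR test follows from a first-order bound on the Laplace transform of a squared Gaussian variable. The argument needs no quantile estimate, no splitting of the error probability and no optimization. It gives the threshold derived by SPS in full generality and with a smaller constant. It also gives their printed threshold under the restriction (3.5), which cannot be dropped.

## Appendix A: Proofs

### A.1 The power theorem

**Proof of Lemma 3.1.** Number the observations in the window $1,\ldots,2n$. Let $S_l$ and $S_r$ be the sums of the two halves, and let $Q=\sum_i\|Y_i\|^2$. Expanding the squares gives $W(I)=|I|\sum_{i\in I}\|Y_i\|^2-\|\sum_{i\in I}Y_i\|^2$. Hence
$$W_l+W_r=nQ-\|S_l\|^2-\|S_r\|^2,\qquad W_{rem}=\|S_l-S_r\|^2 .$$
Choose an orthogonal $2n\times2n$ matrix $H$ whose first two rows are $(\mathbf 1_n,\pm\mathbf 1_n)/\sqrt{2n}$. The vectors $Z_j=\sigma^{-1}\sum_iH_{ji}Y_i$ are independent and Gaussian with covariance $I_d$. They satisfy $Z_{1,2}=(S_l\pm S_r)/(\sigma\sqrt{2n})$ and $\sum_j\|Z_j\|^2=Q/\sigma^2$. Therefore
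$$U=\|Z_2\|^2,\qquad V=\frac Q{\sigma^2}-\|Z_1\|^2-\|Z_2\|^2=\sum_{j=3}^{2n}\|Z_j\|^2 .$$
Replacing each $Y_i$ by $m_i$ replaces $Z_j$ by $\mathbb EZ_j$, so the non-centrality parameters are $a$ and $b$. ∎

**Proof of Lemma 3.2.** Let $G\sim\mathcal N(m,1)$ and $s<1/2$. Completing the square in the Gaussian integral, and then using $\log x\le x-1$, gives
$$\log\mathbb Ee^{sG^2}=\frac12\log\frac1{1-2s}+\frac{sm^2}{1-2s}\le\frac{s(1+m^2)}{1-2s}=\frac s{1-2s}\,\mathbb EG^2 .$$
Both ends of this inequality add over independent summands, so it also holds with $U$ or $V$ in place of $G^2$.

Now take $s=\dfrac{c-1}{2(1+c\kappa)}>0$, for which
$$1+2s=\frac{c(1+\kappa)}{1+c\kappa},\qquad 1-2\kappa s=\frac{1+\kappa}{1+c\kappa}>0 .$$
By Markov's inequality and independence,
$$\mathbb P(U\le\kappa V)\le\mathbb Ee^{-sU}\,\mathbb Ee^{\kappa sV}\le\exp\Big(-\frac{s\,\mathbb EU}{1+2s}+\frac{\kappa s\,\mathbb EV}{1-2\kappa s}\Big)=\exp\Big(-\frac{(c-1)(\mathbb EU-c\kappa\,\mathbb EV)}{2c(1+\kappa)}\Big).\qquad∎$$

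**Proof of Theorem 3.3.** Fix a window $n$ that satisfies the hypothesis. If $\mathbb T_\mu\le0$, then $U\le\kappa V$. So Lemmas 3.1 and 3.2, with $c=3/2$, give
$$\mathbb P(\mathbb T_\mu\le0)\le\exp\Big(-\frac{2\,\mathbb EU-3\kappa\,\mathbb EV}{12(1+\kappa)}\Big).$$
This is at most $\beta$ when
$$2\,\mathbb EU\ge3\kappa\,\mathbb EV+12(1+\kappa)\log(1/\beta), \tag{A.1}$$
which is (3.1) divided by $n\sigma^2$.

Now assume (3.2), and recall that $\mathbb EU=N+a$ and $\mathbb EV=D+b$. Both square roots enter the right side of (3.2) with a positive sign. Discarding them gives
$$2\,\mathbb EU\ \ge\ \tfrac85\big(a+\tfrac54N\big)\ \ge\ \tfrac85C_1(\mathbb EV+4L)+20L\ \ge\ 3\kappa\,\mathbb EV+12(1+\kappa)L .$$
Since $L>\log(1/\beta)$, condition (A.1) holds. ∎

### A.2 The printed threshold

**Proof of Proposition 3.5.** (i) By (A.1) and (3.5), it suffices to show that
$$2\,\mathbb EU-3\kappa\,\mathbb EV\ge\tfrac47(N+\kappa D). \tag{A.2}$$
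Since $D\ge2N$, we have $A-B\ge D-\frac54N\ge\frac38D>0$.

Under (3.3), this gives $a\ge\frac{15}8\kappa\,\mathbb EV$. The left side of (A.2) is then at least $2N+\frac34\kappa D$.

Under (3.4), it gives $2\,\mathbb EU\ge5\kappa\,\mathbb EV$. Then
$$2\,\mathbb EU=\tfrac47\mathbb EU+\tfrac{10}7\mathbb EU\ge\tfrac47N+\tfrac{25}7\kappa\,\mathbb EV,$$
and (A.2) follows from $\mathbb EV\ge D$.

Finally, the right side of (3.5) is a weighted average of $N$ and $D$, so it is at least $d$.

(ii) Take a single jump at $t$ with $\|\delta\|^2=12q\sigma^2/n$, so that $a=6q$ and $b=0$. Let $n\to\infty$. Then $V/D\to1$ in probability, so the null law of $DU/V$ tends to $\chi^2_d(0)$. Its upper $\alpha$-quantile $\kappa D$ therefore tends to $q$. Also $(A-B)/D\to1$.

The right side of (3.3) thus tends to $5q<a$. After division by $n\sigma^2$, the left side of (3.4) equals $2(d+6q)$ and its right side tends to $5q$. Hence both conditions hold for large $n$.

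On the other hand, $\kappa V\to q$ in probability, while $U\sim\chi^2_d(6q)$ for every $n$. Let $Z\sim\mathcal N(0,I_d)$ and $\|u\|^2=6q$. Shifting the Gaussian density and using the symmetry of the ball, we obtain
$$\mathbb P(\mathbb T_\mu\le0)\longrightarrow\mathbb P(\|Z+u\|^2\le q)=e^{-3q}\,\mathbb E\big[\cosh\langle u,Z\rangle\,\mathbf 1_{\{\|Z\|^2\le q\}}\big]\ge(1-\alpha)e^{-3q}>\beta .\qquad∎$$

### A.3 Radius of the mean separation

**Proof of Corollary 3.6.** When $\mathbb EU>\kappa\,\mathbb EV$, Lemma 3.2 with $c=\sqrt{\mathbb EU/(\kappa\,\mathbb EV)}$ reads
$$\mathbb P(U\le\kappa V)\le\exp\Big(-\frac{\big(\sqrt{\mathbb EU}-\sqrt{\kappa\,\mathbb EV}\big)^2}{2(1+\kappa)}\Big). \tag{A.3}$$
Under $H_0$, the event $V\le U/\kappa$ has probability $\alpha_{\mu,n}$. If $\kappa D>d$, then (A.3) applied to $(V,U,1/\kappa)$ gives
$$\sqrt{\kappa D}\le\sqrt d+\sqrt{2(1+\kappa)\log(1/\alpha_{\mu,n})}.$$
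If $\kappa D\le d$, this inequality is trivial.

Under the alternative, $\mathbb EV=D$, and the hypothesis says that $\sqrt{\mathbb EU}\ge\sqrt d+r$. Hence
$$\sqrt{\mathbb EU}-\sqrt{\kappa\,\mathbb EV}\ge\sqrt{2(1+\kappa)\log(1/\beta)},$$
and (A.3) gives $\mathbb P(\mathbb T_\mu\le0)\le\beta$. ∎
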